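# Identification of Latent Confounders and Their Causal Structure from Densely Connected Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a causal graph with discrete latent variables is identifiable from mixed-type observational data. Chen et al. (2025) identify the latent structure if no two observed variables are adjacent, every latent variable has three pure children, and all latent variables have the same number of states. We allow an arbitrary unknown DAG among the continuous observed variables, and require neither pure children nor equal cardinalities. Call a variable together with its observed parents a family. It suffices that the continuous children of each latent variable have three inclusion-maximal families. Under explicit completeness and faithfulness conditions, which we prove to be generic, the observed law then determines the number of latent variables, their cardinalities and their children. If no child set contains another, it also determines the joint law of all variables and the Markov equivalence class of the whole graph. The observed DAG may lack only two edges, and the latent variables may be exponentially many. Two maximal families do not suffice.

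## 1. Introduction

Latent confounders are usually studied through measurements that are assumed not to influence one another. This is often unrealistic. One symptom can cause a second, while both are driven by hidden conditions that are themselves causally related. Dependence among the measurements then has three sources: direct effects, shared latent parents, and edges between latent variables. Causal discovery has to separate all three.

Two lines of research each treat part of this problem. The first learns a graph over many discrete latent variables and forbids edges between observed ones, an assumption called *purity* (Kivva et al., 2021; Chen et al., 2024; Lee & Gu, 2025; Zhang et al., 2026). The second allows such edges, but has a single latent variable and a sparse observed graph (Gordon et al., 2023; Mazaheri et al., 2026). Gordon et al. (2023) pose identifiability with structure on both sides as an open problem.

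For mixed-type data, Chen et al. (2025, Theorem 4.19) identify the latent graph from tensor ranks, assuming purity and three pure children per latent variable. Their Theorem D.8 admits edges between discrete observed variables, but still asks for three conditionally independent children of each latent variable. A dense graph has no such triple.

This raises a question: can the latent structure be identified when no three measurements are conditionally independent? We show that it can. A sufficiently rich mechanism cannot be assembled from finitely many functions of fewer variables. Families that overlap, but do not contain one another, can therefore play the role of independent measurements.

We make three contributions. (1) We extend the completeness condition to variables with observed parents, and prove that three maximal families per latent variable determine the mixture components (Theorem 3.6). (2) We identify the whole causal graph up to Markov equivalence, without knowing the observed DAG, the number of latent variables or their cardinalities (Theorem 4.6). (3) We prove that our distributional conditions are generic and that three cannot be lowered to two (Propositions 4.3 and 5.2).

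## 2. Non-linear Causal Models with Discrete Latents and Impure Observations

Let $\mathcal G$ be a DAG on three groups of variables:

- latent variables $\mathbf L=(L_1,\dots,L_m)$, where $L_k$ takes values in a set $\Omega_k$ of finite size $r_k\ge2$;
- continuous observed variables $\mathbf X=(X_1,\dots,X_n)$;
- finite-valued observed variables $\mathbf Y$, possibly none.

As in Chen et al. (2025), no edge points from an observed variable to a latent one. We also exclude edges between $\mathbf X$ and $\mathbf Y$ (see Remark 5.3). The edges within each group are arbitrary.

Write $\mathcal G_X$ for the subgraph on $\mathbf X$, and $\mathrm{Ch}(L_k)$ for the set of observed children of $L_k$. The *family* of $X_i$ is $e_i=\{i\}\cup\{j:X_j\to X_i\}$. Distinct nodes have distinct families, by acyclicity. Let $\mathrm{La}(i)=\{k:L_k\to X_i\}$, $\Omega_A=\prod_{k\in A}\Omega_k$ and $\Omega=\Omega_{[m]}$.

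A *model* $\mathcal M$ is such a graph together with a law that is Markov to it. Its density has the form

$$p(x,y,l)=w_y(l)\prod_{i=1}^n f_{i,l}(x_{e_i}),\qquad w_y(l)=\mathbb P(\mathbf Y=y,\mathbf L=l).\tag{1}$$

The *mechanism* $f_{i,l}$ is the conditional density of $X_i$ given its parents. It depends on $l$ only through $a=l_{\mathrm{La}(i)}$, and we also write it $f_{i,a}$. Primes refer to a second model $\mathcal M'$.

**Assumption 2.1 (Non-degeneracy).**

(a) $w_y(l)>0$ for all $y$ and $l$.

(b) Each $X_i$ ranges over an open interval, and every marginal density $p(x_S\mid l)$ is positive and real-analytic.

**Goal.** We seek a graphical condition under which the law of $(\mathbf X,\mathbf Y)$ determines the joint law of all variables and the Markov equivalence class of $\mathcal G$.

## 3. Graphical Criteria for Unique Mixture Components

We first review the pure case and extend its completeness condition. We then show that the observed law has a unique decomposition into the components $p(\cdot,\cdot,l)$.

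### 3.1. Background

We quote the following result for comparison only.

**Theorem 3.1 (Chen et al., 2025, Theorem 4.19).** *Suppose that no two observed variables are adjacent. Suppose that every set of $t$ latent variables with the same children has at least $2t+1$ pure children, and two children that are continuous or have larger support than their latent parents. Suppose that some such set has $t=1$ and that all latent variables have the same support. Under the Markov, faithfulness, full-rank and completeness conditions, the latent graph is identified up to Markov equivalence.*

Results of this kind rest on a product decomposition of the observed law, as do the classical uniqueness theorems of Kruskal (1977) and Allman et al. (2009). A few observed edges can remove that decomposition.

**Example 3.2.** Let $X_1\to X_2\to X_4$ and $X_1\to X_3\to X_4$, and let one latent variable cause all four. Any three observed variables include an adjacent pair. Hence no conditioning set d-separates three blocks of them from one another.

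For a variable without observed parents, completeness says that its conditional densities are linearly independent over the constants. We replace the constants by the functions built from fewer variables. Let $\mathbb F_S$ be the field of quotients of real-analytic functions of $x_S$, with $\mathbb F_\emptyset=\mathbb R$. For $e\ne\emptyset$, let $\mathbb F_{\partial e}$ be the field generated by all $\mathbb F_S$ with $S\subsetneq e$. For example, $\mathbb F_{\partial\{1,2\}}$ consists of quotients of finite sums $\sum_t a_t(x_1)b_t(x_2)$.

**Condition 3.3 (Completeness).** For every $i$ with $\mathrm{La}(i)\neq\emptyset$, the mechanisms $f_{i,a}$, $a\in\Omega_{\mathrm{La}(i)}$, are linearly independent over $\mathbb F_{\partial e_i}$. If $e_i$ is contained in another family, they are algebraically independent over $\mathbb F_{\partial e_i}$.

**Example 3.4.** If the real numbers $\beta_a$ are linearly independent over $\mathbb Q$, then the functions $\exp(\beta_a\prod_{j\in e}x_j)$ are algebraically independent over $\mathbb F_{\partial e}$. On bounded intervals, normalizing them in one variable gives complete mechanisms, because the normalizing factors lie in $\mathbb F_{\partial e}$.

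### 3.2. General Results for Overlapping Families

**Definition 3.5 (Views).** The *views* of $L_k$ are the inclusion-maximal members of $\{e_i:k\in\mathrm{La}(i)\}$. An *indicator* of $L_k$ is a discrete observed variable whose only neighbor is $L_k$ and whose laws given the states of $L_k$ are pairwise distinct. We call $L_k$ *twice measured* if it has at least two views. We call it *thrice measured* if it has at least three views, or two views and an indicator.

Views may overlap. Maximality is taken only among the children of $L_k$, so all views of $L_k$ may lie inside the family of some other variable. In Example 3.2 the views are $\{1,2\}$, $\{1,3\}$ and $\{2,3,4\}$.

**Theorem 3.6 (Uniqueness of the components).** *Let $\mathcal M$ and $\mathcal M'$ satisfy Assumption 2.1 and Condition 3.3 and have the same observed law. Suppose that $\mathcal G_X$ and $\mathcal G'_X$ are Markov equivalent, that every latent variable of $\mathcal M$ is thrice measured, and that every latent variable of $\mathcal M'$ is twice measured. Then there is a bijection $\sigma:\Omega\to\Omega'$ with*

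$$p(x,y,l)=p'(x,y,\sigma(l))\quad\text{for all }x,y,l.$$

*Outline of the proof.* At a sink of $\mathcal G_X$, the mechanisms of the two models differ by an invertible matrix over $\mathbb F_{\partial e}$. In $\mathcal M'$, one can scale the mechanisms of two children of a latent variable in opposite directions without changing the observed law. A derivation of the function field transfers this symmetry to $\mathcal M$. The third measurement forces the transferred symmetry to be diagonal, so the matrix only permutes and rescales. We can then condition on the latent parents of the sink, integrate it out, and repeat. Appendix B contains the full proofs of all our results.

## 4. Application to Impure Latent Structure Models

To pass from components to graphs we need faithfulness. Say that $X_i$ and $X_j$ have *finite rank given* $X_S$ if $p(x_i,x_j,x_S)$ is a finite sum of products $a(x_i,x_S)\,b(x_j,x_S)$.

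**Condition 4.1 (Faithfulness).**

(a) The joint law is faithful to $\mathcal G$.

(b) Let $S\subseteq[n]\setminus\{i,j\}$. If $X_i$ and $X_j$ are adjacent or have a common child in $X_S$, they do not have finite rank given $X_S$.

(c) Let $V$ be observed, and let $l,\tilde l$ differ on a latent parent of $V$. Given any set of other observed variables, the conditional laws of $V$ under $\mathbf L=l$ and $\mathbf L=\tilde l$ are not identical.

**Definition 4.2 (Impure LSM).** An *impure latent structure model* is a model that satisfies Assumption 2.1 and Conditions 3.3 and 4.1, in which every latent variable is twice measured and no two latent variables have the same observed children.

**Discussion of the assumptions.** Latent variables with the same children can be merged into one without changing the observed law, so we count them as one.

Under purity, every continuous child gives a view and Condition 3.3 is ordinary linear independence. Condition 4.1(b) is then empty, and Condition 4.1(c) says that different parent states give different laws.

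Analyticity is no restriction on a variable known to have no observed neighbors. Adding independent Gaussian noise gives it positive analytic densities and preserves linear independence. In particular, such a discrete variable with a table of full column rank can serve as a view. The noise is removed by deconvolution once the joint law is identified, so Condition 4.1(a) is needed only for the original variables.

Thus, in the pure case, we assume three things beyond Theorem 3.1: joint positivity, distinct conditional laws, and linear independence for continuous variables with several latent parents. All three are generic.

### 4.1. Genericity of the Conditions

Fix any graph and state spaces, and let every $X_i$ range over $(0,1)$. Start from any mechanisms $f^0_{i,a}$ that are positive and analytic on a neighborhood of the closed cube. Put

$$f_{i,a}=f^0_{i,a}+\varepsilon\sum_{\alpha\in\mathbb N_0^{e_i},\ \alpha_i\ge1}2^{-|\alpha|}\,\xi_{i,a,\alpha}\prod_{j\in e_i}\cos(\pi\alpha_jx_j),\tag{2}$$

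where the $\xi_{i,a,\alpha}$ are independent and uniform on $[-1,1]$. Independently, draw the conditional probability tables of $\mathbf L$ and $\mathbf Y$ from any law with a density.

**Proposition 4.3.** *For every sufficiently small $\varepsilon>0$, this model almost surely satisfies Assumption 2.1 and Conditions 3.3 and 4.1.*

### 4.2. Structure Identification in Impure LSMs

#### 4.2.1. Step I: The Graph among Continuous Variables

Discrete confounding produces dependence of finite rank, whatever the number of latent states. The rank test of Anandkumar et al. (2012) and Mazaheri et al. (2026) therefore needs no bound on that number here.

**Proposition 4.4.** *If two impure LSMs have the same observed law, then $\mathcal G_X$ and $\mathcal G'_X$ are Markov equivalent.*

#### 4.2.2. Step II: The Latent Variables and Their Graph

Step I lets us apply Theorem 3.6, which gives the components as an unlabeled set. It remains to recover the individual latent variables. We adapt the counting argument of Kivva et al. (2021) and use their *subset condition*: $\mathrm{Ch}(L_j)\not\subseteq\mathrm{Ch}(L_k)$ whenever $j\ne k$.

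**Proposition 4.5.** *Let two impure LSMs be related by a bijection $\sigma$ as in Theorem 3.6. Then $m=m'$ and, after renumbering, $\mathrm{Ch}(L_k)=\mathrm{Ch}(L'_k)$ and $r_k=r'_k$ for all $k$. Under the subset condition, $\sigma(l)=(\sigma_1(l_1),\dots,\sigma_m(l_m))$ for bijections $\sigma_k:\Omega_k\to\Omega_k'$.*

The two steps give our main result.

**Theorem 4.6 (Identification of impure LSMs).** *Let $\mathcal M$ be an impure LSM in which every latent variable is thrice measured. Let $\mathcal M'$ be any impure LSM with the same observed law. After renumbering the latent variables of $\mathcal M'$:*

1. *The two models have the same number of latent variables, with the same cardinalities and the same observed children.*
2. *If $\mathcal M$ satisfies the subset condition, the two joint laws agree up to relabeling the states of each latent variable, and $\mathcal G$ and $\mathcal G'$ are Markov equivalent.*

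The competing model need not be thrice measured or satisfy the subset condition, and there is no bound on its size.

## 5. Examples and Limits

**Example 5.1 (Two missing edges).** Let $n\ge4$. From the complete DAG on $X_1,\dots,X_n$, in this order, delete $X_{n-2}\to X_{n-1}$ and $X_{n-3}\to X_n$. The last three families are

$$[n-2],\qquad [n-1]\setminus\{n-2\},\qquad [n]\setminus\{n-3\}.$$

They are pairwise incomparable, and the first contains every earlier family. For each $C\subseteq[n-3]$ of size $\lfloor(n-3)/2\rfloor$, add a latent variable whose children are indexed by $C\cup\{n-2,n-1,n\}$. Give the latent variables any cardinalities and any DAG.

By Proposition 4.3, both parts of Theorem 4.6 apply almost surely. Here $m=\binom{n-3}{\lfloor(n-3)/2\rfloor}$. The moral graph lacks just one edge, so undirected separation alone yields only a two-block factorization.

In pure models, two pure children per latent variable determine the measurement graph (Gu, 2025). With observed edges, two views do not.

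**Proposition 5.2 (Two views do not suffice).** *There are two impure LSMs with the same observed law, each having one binary latent variable with exactly two views, in which that variable has different children.*

**Remark 5.3 (Scope).** Edges between $\mathbf Y$ and $\mathbf X$ cannot be allowed without restriction. Suppose that a single latent variable has a binary child $Y$ that is a parent of all its other children. Permuting the latent states only on the event $Y=1$ preserves the observed law but generally changes the joint law (compare Allman et al., 2015).

We do not claim that being thrice measured is necessary for each individual graph. Condition 3.3 also excludes some parametric models. For example, a linear Gaussian mechanism with two observed parents is a product of bivariate functions and so lies in $\mathbb F_{\partial e_i}$.

## 6. Conclusion

Discrete latent variables and their causal graph can be identified in the presence of an unknown dense DAG among continuous measurements. Three maximal families take the place of three pure children, and the number three cannot be lowered. Our theorem concerns the population law. Finite-sample estimation and a characterization of the identifiable two-view graphs remain open.

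## References

Allman, E., Matias, C., and Rhodes, J. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37, 2009.

Allman, E., Rhodes, J., Stanghellini, E., and Valtorta, M. Parameter identifiability of discrete Bayesian networks with hidden variables. *Journal of Causal Inference*, 3, 2015.

Anandkumar, A., Hsu, D., Huang, F., and Kakade, S. Learning high-dimensional mixtures of graphical models. arXiv:1203.0697, 2012.

Chen, Z., Cai, R., Xie, F., Qiao, J., Wu, A., Li, Z., Hao, Z., and Zhang, K. Learning discrete latent variable structures with tensor rank conditions. *NeurIPS*, 2024.

Chen, Z., Xia, Y., Xie, F., Qiao, J., Hao, Z., Cai, R., and Zhang, K. Identification of latent confounders via investigating the tensor ranks of the nonlinear observations. *ICML*, 2025.

Chickering, D. M. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

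Gordon, S., Mazaheri, B., Rabani, Y., and Schulman, L. Causal inference despite limited global confounding via mixture models. *CLeaR*, 2023.

Gu, Y. Unfolding tensors to identify the graph in discrete latent bipartite graphical models. arXiv:2501.10897, 2025.

Hall, P. and Zhou, X.-H. Nonparametric estimation of component distributions in a multivariate mixture. *Annals of Statistics*, 31, 2003.

Hilbert, D. Mathematical problems. *Bulletin of the AMS*, 8, 1902.

Hu, Y. and Shum, M. Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics*, 171, 2012.

Kasahara, H. and Shimotsu, K. Nonparametric identification of finite mixture models of dynamic discrete choices. *Econometrica*, 77, 2009.

Kayal, N. Affine projections of polynomials. *STOC*, 2012.

Kivva, B., Rajendran, G., Ravikumar, P., and Aragam, B. Learning latent causal graphs via mixture oracles. *NeurIPS*, 2021.

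Kruskal, J. B. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18, 1977.

Lee, S. and Gu, Y. On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410, 2025.

Mac Lane, S. The universality of formal power series fields. *Bulletin of the AMS*, 45, 1939.

Mazaheri, B., Gordon, S., Rabani, Y., and Schulman, L. Causal discovery in mixtures of populations. *UAI*, 2026. arXiv:2311.07454.

Meek, C. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

Ramsey, J., Spirtes, P., and Zhang, J. Adjacency-faithfulness and conservative causal inference. *UAI*, 2006.

Stanghellini, E. and Vantaggi, B. Identification of discrete concentration graph models with one hidden binary variable. *Bernoulli*, 19, 2013.

Verma, T. and Pearl, J. Equivalence and synthesis of causal models. *UAI*, 1990.

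Zhang, W., Wang, Y., and Gu, Y. Discrete causal representation learning. arXiv:2603.25017, 2026.

## A. Related Work

**Latent structure models.** Kivva et al. (2021) recover the latent graph from a mixture oracle. Lee & Gu (2025) treat binary latent variables under a double triangular condition. Zhang et al. (2026) treat discrete latent variables with mixed-type responses. These works exclude observed edges. The closest result that allows them together with a latent DAG is Theorem D.8 of Chen et al. (2025).

**Mixtures with dependent coordinates.** Kasahara & Shimotsu (2009) and Hu & Shum (2012) treat Markov chains. Stanghellini & Vantaggi (2013) and Allman et al. (2015) study one hidden variable in a known graph. For one confounder with $r$ states and maximum observed degree $\Delta$, Gordon et al. (2023) use a known DAG and on the order of $\Delta^4r$ variables. Mazaheri et al. (2026) learn the observed DAG with on the order of $\Delta^3\log r$ variables. Several results in this appendix apply to purely binary observations, and our theorem does not imply them.

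**Techniques.** The count in Lemma B.1 follows the idea behind Hilbert's (1902) remark on superpositions of analytic functions. Kayal (2012) uses the infinitesimal symmetries of a polynomial to recover a hidden linear change of variables. In Lemma B.5 the symmetries have non-constant coefficients. Condition 4.1(b) is modeled on the adjacency and orientation faithfulness of Ramsey et al. (2006).

## B. Proofs

**Notation.** Put $\mathbb F=\mathbb F_{[n]}$. For $e\neq\emptyset$, let $\mathbb K_e$ be the field generated by all $\mathbb F_S$ with $S\not\supseteq e$. A function *omits* a variable if it does not depend on it.

We use four published facts.

- Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures (Verma & Pearl, 1990).
- Markov equivalent DAGs are connected by successive reversals of covered edges, that is, edges $u\to v$ with $e_v=e_u\cup\{v\}$ (Chickering, 1995).
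- Every DAG whose variables have finitely many states, at least two each, has a faithful law (Meek, 1995).
- The formal series with well-ordered support, coefficients in an algebraically closed field, and exponents in a divisible ordered abelian group form an algebraically closed field (Mac Lane, 1939). They are called Hahn series.

### B.1. Proof of Example 3.4

Let $|e|=d$, and take $T$ copies $x_{j,1},\dots,x_{j,T}$ of each variable $x_j$, $j\in e$. For $h\in\mathbb F_e$ and $\tau\in[T]^e$, let $h^\tau$ be $h$ evaluated at $(x_{j,\tau_j})_{j\in e}$.

**Lemma B.1.** *Let $h_1,\dots,h_r\in\mathbb F_e$. If for every $T$ the $rT^d$ functions $h_a^\tau$ are algebraically independent over $\mathbb Q$, then $h_1,\dots,h_r$ are algebraically independent over $\mathbb F_{\partial e}$.*

*Proof.* A nontrivial relation would have coefficients in some field $\mathbb Q(g_1,\dots,g_M)$, where each $g_t\in\mathbb F_e$ omits a variable of $e$. Each map $h\mapsto h^\tau$ is a field embedding, so it gives a nontrivial relation among $h_1^\tau,\dots,h_r^\tau$ over $\mathbb Q(g_1^\tau,\dots,g_M^\tau)$. There are at most $MT^{d-1}$ distinct functions $g_t^\tau$. Hence the $h_a^\tau$ have transcendence degree at most $MT^{d-1}+(r-1)T^d$ over $\mathbb Q$. This is less than $rT^d$ when $T>M$. ∎

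Now let $h_a=\exp(\beta_a\prod_{j\in e}x_j)$. The monomial $\prod_{a,\tau}(h_a^\tau)^{n_{a,\tau}}$ is the exponential of the form $\sum_\tau(\sum_an_{a,\tau}\beta_a)\prod_jx_{j,\tau_j}$. Distinct monomials give distinct forms of degree $d$. Their exponentials are entire, and they are linearly independent because they grow at different rates along a generic ray. Lemma B.1 applies. ∎

### B.2. Proof of Theorem 3.6

In this subsection the graph on $\mathbf L\cup\mathbf Y$ plays no role. A model is any density of the form (1). The only properties required of an indicator $Y_j$ of $L_k$ are its distinct laws and the factorization

$$w_y(l)=\mathbb P(y_j\mid l_k)\,w_{y_{-j}}(l).\tag{3}$$

We prove the theorem in this generality, which is preserved by conditioning on latent variables.

**Lemma B.2.** *Elements of $\mathbb F_e$ that are linearly, or algebraically, independent over $\mathbb F_{\partial e}$ remain so over $\mathbb K_e$.*

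*Proof.* Take a nontrivial linear relation over $\mathbb K_e$ and clear denominators. Each coefficient is then a finite sum of products of analytic functions that each omit a variable of $e$. Fix the variables outside $e$ at a point where some coefficient remains a nonzero function. This gives a nontrivial relation over $\mathbb F_{\partial e}$. For algebraic independence, apply the same argument to monomials. ∎

For $e\subseteq[n]$, put $O=\{u:e_u\not\subseteq e\}$ and $\mathrm{La}(O)=\bigcup_{u\in O}\mathrm{La}(u)$. For fixed $y$, the observed density is

$$p(\cdot,y)=\sum_{c\in\Omega_{\mathrm{La}(O)}}H_c\Pi_c,\qquad \Pi_c=\prod_{u\in O}f_{u,c},\qquad H_c=\sum_{l:\,l_{\mathrm{La}(O)}=c}w_y(l)\prod_{u\notin O}f_{u,l}.\tag{4}$$

Each $H_c$ is a positive analytic function of $x_e$.

**Lemma B.3.** *The $\Pi_c$ are linearly independent over $\mathbb F_e$.*

*Proof.* We show, by induction on the size of $O_1\subseteq O$, that all products $\prod_{u\in O_1}f_{u,a_u}$ are linearly independent over $\mathbb F_e$. Let $u$ be the last node of $O_1$ in a topological order. The other factors omit $x_u$, and $\mathbb F_e\subseteq\mathbb K_{e_u}$. So in any linear relation the coefficient of each $f_{u,a}$ lies in $\mathbb K_{e_u}$. It vanishes by Condition 3.3 and Lemma B.2, or trivially if $u$ has only one mechanism. Apply the induction hypothesis to each coefficient. ∎

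#### Matching the mechanisms at a maximal family

Reversing a covered edge $u\to v$ keeps the set $e_v$ as a family and replaces $e_u$ by another proper subset of it. Hence $\mathcal G_X$ and $\mathcal G'_X$ have the same maximal families. Let $e=e_i=e'_{i'}$ be one of them. Define column vectors

$$F=(f_{i,a})_a,\qquad g^y=\Big(\sum_{l:\,l_{\mathrm{La}(i)}=a}w_y(l)\prod_{u\ne i}f_{u,l}\Big)_a,$$

and define $F'$ and $g'^y$ likewise at $i'$. Then $F^\top g^y=F'^\top g'^y$. The entries of $g^y$ and $g'^y$ lie in $\mathbb K_e$, because no other family contains $e$.

**Lemma B.4.** *There is an invertible matrix $N$ over $\mathbb F_{\partial e}$ with $F=NF'$ and $g'^y=N^\top g^y$ for all $y$.*

*Proof.* Fix $y$. Each latent parent of $X_i$ has two views, so it has a child in $O$. Thus $\mathrm{La}(i)\subseteq\mathrm{La}(O)$, and $f_{i,a}g^y_a$ is the sum of the terms of (4) with $c_{\mathrm{La}(i)}=a$. By Lemma B.3, the entries of $g^y$ are linearly independent over $\mathbb F_e$.

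Let $r$ be the length of $F$. The vectors obtained from $g^y$ by fixing the variables outside $e$ span $\mathbb F_e^r$, since a vector annihilating all of them would give a relation among the entries. Choose $r$ such points that give a basis. Evaluating $F^\top g^y=F'^\top g'^y$ at them gives $\Gamma F=\Gamma'F'$, where $\Gamma$ is invertible and both matrices have entries in $\mathbb F_{\partial e}$. Put $N=\Gamma^{-1}\Gamma'$.

By symmetry, $F'=N_1F$ for some $N_1$ over $\mathbb F_{\partial e}$. Linear independence gives $NN_1=I$ and $N_1N=I$. Finally, $F'^\top(N^\top g^y-g'^y)=0$ for every $y$, and Lemma B.2 gives the second claim. ∎

#### Rigidity

The next lemma concerns $\mathcal M$ alone. It is the only place where the third measurement is used.

Let $\mathcal C=\{u:\mathrm{La}(u)\ne\emptyset\}$, ordered by $u\preceq v$ if $e_u\subseteq e_v$. For $u\in\mathcal C$ and $c\in\Omega_{\mathrm{La}(u)}$ introduce an indeterminate $z_{u,c}$, and put

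$$P_y=\sum_lw_y(l)\prod_{u\in\mathcal C}z_{u,l},\qquad \theta_{u,c}=z_{u,c}\frac{\partial}{\partial z_{u,c}}.$$

Let $\Bbbk\supseteq\mathbb R$ be algebraically closed. Let $\mathbb H$ be the field of Hahn series in the $z_{u,c}$ over $\Bbbk$, with rational exponent vectors ordered lexicographically. A series *involves* node $u$ if some $z_{u,c}$ has a nonzero exponent in one of its monomials.

**Lemma B.5.** *Let $i$ be maximal in $\mathcal C$. Suppose that $h_{u,c},\mu\in\mathbb H$ satisfy*

$$\sum_{u,c}h_{u,c}\,\theta_{u,c}P_y=\mu P_y\quad\text{for all }y.\tag{5}$$

*Suppose that $h_{u,c}$ involves only nodes $\preceq u$, that $\mu$ does not involve $i$, and that*

$$h_{i,c}=\sum_dA_{cd}\,z_{i,d}/z_{i,c},$$

*where the $A_{cd}$ involve only nodes $\prec i$. Then the matrix $A$ is diagonal.*

*Proof.* Call $v$ a *top child* of $L_k$ if it is a child and $e_v$ is a view of $L_k$. We use the following fact repeatedly:

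> (∗) If $u$ is a child of $L_k$ and $v\ne u$ is a top child of $L_k$, then $v\not\preceq u$. Such a $v$ exists, since $L_k$ has two views.

Suppose that $A_{ab}\ne0$ with $a\ne b$. Put $\Delta=\{k\in\mathrm{La}(i):a_k\ne b_k\}$.

*Step 1: isolate one weight.* For a monomial $z^\alpha$ define

$$\delta_u=\sum_c\alpha_{u,c},\qquad \delta_{u,k,s}=\sum_{c:\,c_k=s}\alpha_{u,c}\quad(k\in\mathrm{La}(u),\ s\in\Omega_k).$$

Its *weight* is the list of all $\delta_u$ and all differences $\delta_{u,k,s}-\delta_{v,k,s}$. Weights add under multiplication. All monomials of all the $P_y$ have the same weight.

Choose a monomial $z^\alpha$ of $A_{ab}$, and let $\omega$ be the weight of $z^\alpha z_{i,b}/z_{i,a}$. Replace every $h_{u,c}$ and $\mu$ by its part of weight $\omega$. All hypotheses still hold, with a new matrix $A$ whose entry $\gamma=A_{ab}$ is nonzero.

Let $k\in\mathrm{La}(i)$, and let $v\neq i$ be a top child of $L_k$. By (∗), the entries of $A$ involve neither $i$ nor $v$. Hence every monomial of weight $\omega$ satisfies

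$$\delta_{i,k,s}-\delta_{v,k,s}=\mathbf 1[b_k=s]-\mathbf 1[a_k=s].\tag{6}$$

In particular, $A_{cd}\ne0$ implies

$$\mathbf 1[d_k=s]-\mathbf 1[c_k=s]=\mathbf 1[b_k=s]-\mathbf 1[a_k=s]\quad\text{for all }k\in\mathrm{La}(i),\ s\in\Omega_k.$$

For $d=b$ this forces $c=a$. For $d=a$ it is impossible, as one sees by taking $k\in\Delta$ and $s=b_k$.

Write $P_y=\sum_cz_{i,c}G_c$. Put $\eta_u=\sum_ch_{u,c}\theta_{u,c}$ and $\eta=\sum_{u\ne i}\eta_u$. The coefficients of $\eta$ do not involve $i$, because $i$ is maximal. Comparing the coefficients of $z_{i,a}$ and $z_{i,b}$ in (5) gives $\eta G_a=\mu G_a$ and $\eta G_b+\gamma G_a=\mu G_b$. Eliminating $\mu$,

$$G_b\,\eta G_a-G_a\,\eta G_b=\gamma G_a^2.\tag{7}$$

*Step 2: exclude indicators.* Suppose that some $L_k$ with $k\in\Delta$ has an indicator $Y_j$. By (3), $G_a=\mathbb P(y_j\mid a_k)G_a^\circ$ and $G_b=\mathbb P(y_j\mid b_k)G_b^\circ$, where $G_a^\circ$ and $G_b^\circ$ do not depend on $y_j$. Then (7) reads

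$$\frac{\mathbb P(y_j\mid b_k)}{\mathbb P(y_j\mid a_k)}\big(G_b^\circ\,\eta G_a^\circ-G_a^\circ\,\eta G_b^\circ\big)=\gamma(G_a^\circ)^2\ne0.$$

So the ratio is constant in $y_j$ and the two laws coincide, a contradiction. Hence every $L_k$ with $k\in\Delta$ has at least three views.

*Step 3: locate the remaining terms.* Let $U_0$ be the set of $u\ne i$ for which some $h_{u,c}$ is nonzero. Take $u\in U_0$ and $k\in\Delta$. There are two top children $v_1,v_2\ne i$ of $L_k$.

A monomial of $h_{u,c}$ does not involve $i$. By (6) with $s=b_k$, it must therefore involve both $v_1$ and $v_2$. Thus $v_1,v_2\preceq u$. At least one of them differs from $u$, so (∗) shows that $u$ is not a child of $L_k$. Also $v_1\not\preceq i$ by (∗). We conclude that

$$\mathrm{La}(u)\cap\Delta=\emptyset\quad\text{and}\quad u\not\preceq i\qquad\text{for all }u\in U_0.\tag{8}$$

*Step 4: remove them.* For $Z\subseteq[m]\setminus\mathrm{La}(i)$ and $t\in\Omega_Z$, let $G_{c,t}$ be the part of $G_c$ contributed by configurations with $l_Z=t$. It is a nonzero polynomial. For $U\subseteq U_0$, consider the identity

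$$\sum_{u\in U}\big(G_{b,t}\,\eta_uG_{a,t}-G_{a,t}\,\eta_uG_{b,t}\big)=\gamma G_{a,t}^2.\tag{9}$$

By (7), it holds for $Z=\emptyset$ and $U=U_0$. Among the triples $(Z,t,U)$ for which it holds, choose one with $Z$ as large as possible, and then $U$ as small as possible. The right side is nonzero, so $U\ne\emptyset$. Let $u$ be $\preceq$-maximal in $U$.

Suppose first that $\mathrm{La}(u)\subseteq\mathrm{La}(i)\cup Z$. By (8), $(a,t)$ and $(b,t)$ restrict to the same $c\in\Omega_{\mathrm{La}(u)}$. So $\eta_u$ multiplies both $G_{a,t}$ and $G_{b,t}$ by $h_{u,c}$. The term of $u$ in (9) vanishes, contradicting the minimality of $U$.

Otherwise choose $k\in\mathrm{La}(u)\setminus(\mathrm{La}(i)\cup Z)$ and a top child $v\ne u$ of $L_k$. By (∗), the $h_{u,c}$ do not involve $v$. Since they have weight $\omega$, the degree $\delta_{u,k,s}$ takes a single value $\nu_s$ on all their monomials. The sum $\sum_s\nu_s$ is the $\delta_u$-entry of $\omega$, which is zero because $u\not\preceq i$. Choose $s$ with $\nu_s\le0$, and grade (9) by $\delta_{u,k,s}$. In this grading:

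- $G_{c,t}$ is the sum of $G_{c,(t,s)}$, which has degree one, and a part of degree zero;
- $\gamma$ has degree zero, by (8);
- the coefficients of $\eta_{u'}$ for $u'\in U\setminus\{u\}$ have degree zero, because $u$ is maximal in $U$;
- the coefficients of $\eta_u$ have degree $\nu_s\le0$.

The part of degree two is therefore (9) for $Z\cup\{k\}$ and $(t,s)$, with $u$ deleted from $U$ if $\nu_s<0$. This contradicts the maximality of $Z$. ∎

#### Transferring a symmetry

**Lemma B.6.** *The matrix $N$ of Lemma B.4 has exactly one nonzero entry in each row and column.*

*Proof.* We may assume that $N$ has size at least two, so that $i$ and $i'$ both have latent parents.

*Step 1: make the mechanisms algebraically independent.* Consider in turn each maximal family whose node has latent parents. Replace its vector $F'$ by functions as in Example 3.4, and its vector $F$ by the product of its matrix $N$ with the new $F'$. The identity $p(\cdot,y)=p'(\cdot,y)$ survives because $g'^y=N^\top g^y$. At the other maximal families, the relation $g'^y=N^\top g^y$ then holds again by the last sentence of the proof of Lemma B.4.

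The matrices $N$ and the weights $w_y$ have not changed. In both models, the mechanisms of every node $u$ with latent parents are now algebraically independent over $\mathbb F_{\partial e_u}$. For non-maximal families this is Condition 3.3. The new functions need not be densities, which is not needed in this proof.

*Step 2: choose coordinates.* Fix either model. For each nonempty $S\subseteq[n]$, choose a transcendence basis $B_S$ of $\mathbb F_S$ over $\mathbb F_{\partial S}$. If $S$ is the family of a node with latent parents, let $B_S$ contain its mechanisms.

By Lemma B.2, $B_S$ is algebraically independent over $\mathbb K_S$, which contains every $B_T$ with $T\ne S$ and $|T|\le|S|$. Ordering the sets by size shows that $B=\bigcup_SB_S$ is algebraically independent over $\mathbb R$. By induction on $|S|$,

$$\mathbb F_S\ \text{is algebraic over}\ \mathbb R(B_T:T\subseteq S).\tag{10}$$

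Write $B$ for this basis in $\mathcal M$, and $B'$ for the one in $\mathcal M'$.

*Step 3: define a derivation.* Fix $k\in\mathrm{La}'(i')$ and $s\in\Omega'_k$. Choose a child $j$ of $L'_k$ with $e'_j\not\subseteq e$. Define an $\mathbb R$-linear derivation by

$$Df'_{i',b}=\mathbf 1[b_k=s]\,f'_{i',b},\qquad Df'_{j,c}=-\mathbf 1[c_k=s]\,f'_{j,c},$$

and $D=0$ on the rest of $B'$. It extends uniquely to the algebraic extension $\mathbb F$ of $\mathbb R(B')$. Differentiating minimal polynomials and using (10) shows that $D\mathbb F_S\subseteq\mathbb F_S$ for all $S$, and that $D=0$ on $\mathbb F_{\partial e}$. Hence $DN=0$, and

$$DF=AF,\qquad A=NE_{k,s}N^{-1},\qquad E_{k,s}=\mathrm{diag}\big(\mathbf 1[b_k=s]\big)_b.$$

Let $\lambda$ and $\lambda'$ be the products of the mechanisms without latent parents. Then $\lambda P_y(f)=\lambda'P'_y(f')$. The derivation kills every term of $P'_y(f')$, so

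$$DP_y(f)=\mu P_y(f),\qquad \mu=D\lambda'/\lambda'-D\lambda/\lambda.$$

Here $\mu\in\mathbb K_e$, because no family occurring in $\lambda$ or $\lambda'$ contains $e$. By the chain rule, this is (5) at $z=f$, with $h_{u,c}=Df_{u,c}/f_{u,c}\in\mathbb F_{e_u}$.

*Step 4: apply rigidity.* Let $\Bbbk$ be an algebraic closure of the field generated over $\mathbb R$ by $B\setminus\{f_{u,c}:u\in\mathcal C\}$. Sending $f_{u,c}$ to $z_{u,c}$ embeds $\mathbb R(B)$ in $\mathbb H$. The embedding extends to $\mathbb F$, since $\mathbb H$ is algebraically closed.

The series involving only a given set of nodes also form an algebraically closed field. By (10), the image of $\mathbb F_S$ therefore involves only nodes $u$ with $e_u\subseteq S$. Thus the images of $h_{u,c}$, $\mu$ and $A$ satisfy the hypotheses of Lemma B.5, and $A$ is diagonal.

This holds for all $k$ and $s$. For each $b$, the product $\prod_kNE_{k,b_k}N^{-1}$ is then a diagonal matrix of rank one. Its image is spanned by column $b$ of $N$. So each column of the invertible matrix $N$ has one nonzero entry. ∎

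#### Removing a sink

**Lemma B.7.** *Let $i$ be a sink of $\mathcal G_X$ with $\mathrm{La}(i)=\emptyset$, and put $e=e_i$. Let $J$ consist of $i$ and its children in $\mathcal G'_X$. Fix a topological order of $\mathcal G'_X$. Then every $v\in J$ satisfies*

$$e'_v=\{u\in e:u\text{ is not after }v\}\quad\text{and}\quad\mathrm{La}'(v)=\emptyset.$$

*Proof.* In both graphs the neighbors of $i$ are $e\setminus\{i\}$. So $J$ consists of the elements of $e$ from $i$ onward, and the first claim holds for $v=i$.

Let $v\in J\setminus\{i\}$. Every other parent $u$ of $v$ in $\mathcal G_X'$ is adjacent to $i$. Otherwise $u\to v\leftarrow i$ would be a v-structure of $\mathcal G'_X$ but not of $\mathcal G_X$. Every other neighbor $u$ of $i$ is adjacent to $v$. Otherwise $u\to i\leftarrow v$ would be a v-structure of $\mathcal G_X$ but not of $\mathcal G'_X$. This proves the first claim.

Suppose that some $v\in J$ has latent parents, and take the last such $v$. Use (4) for $\mathcal M'$ and the set $e$. If $u\notin O$ has latent parents, then $u\in e$ and $u$ is not after $v$, so $e'_u\subseteq e'_v$. Each latent parent of $v$ has two views, so it has a child whose family is not contained in $e'_v$. That child lies in $O$. Hence $\mathrm{La}'(v)\subseteq\mathrm{La}'(O)$.

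The $\Pi_c$ omit $x_i$, because $J\cap O=\emptyset$. The function $p(\cdot,y)/f_i$ also omits $x_i$, by the factorization in $\mathcal M$. Differentiate it in $x_i$ and apply Lemma B.3. It follows that every $H_c/f_i$ omits $x_i$.

Now $H_c=f'_{v,c}\,\Lambda\,R_c$, where $\Lambda$ is the product of the mechanisms of the nodes of $J$ after $v$, and $R_c>0$ omits $x_v$. For $c,\tilde c$ that differ on $\mathrm{La}'(v)$,

$$\frac{f'_{v,c}}{f'_{v,\tilde c}}=\frac{H_c}{H_{\tilde c}}\cdot\frac{R_{\tilde c}}{R_c}.$$

The first factor omits $x_i$ and the second omits $x_v$. Both $i$ and $v$ belong to $e'_v$, so the ratio lies in $\mathbb K_{e'_v}$. This contradicts Condition 3.3 and Lemma B.2. ∎

#### The induction

We prove Theorem 3.6 by induction on $n+m$. If $n=0$, neither model has latent variables and there is nothing to prove. Otherwise let $i$ be a sink of $\mathcal G_X$. Its family is maximal.

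*Case 1: $\mathrm{La}(i)\neq\emptyset$.* By Lemma B.6, the relation $N_{ab}\ne0$ pairs the states $a$ and $b$ bijectively. For each pair, $f_{i,a}=N_{ab}f'_{i',b}$ and $g'^y_b=N_{ab}g^y_a$. Hence

$$p(x,y,L_{\mathrm{La}(i)}=a)=f_{i,a}\,g^y_a=f'_{i',b}\,g'^y_b=p'(x,y,L'_{\mathrm{La}'(i')}=b).$$

These two events have equal probability, and conditioning on them gives two models with the same observed law. The observed DAGs are unchanged. The remaining latent variables keep their views and indicators. Each node keeps a subset of its mechanisms, so Condition 3.3 persists, as does Assumption 2.1. Apply the induction hypothesis to each pair $(a,b)$ and combine the bijections.

*Case 2: $\mathrm{La}(i)=\emptyset$.* Integrating out $x_i$ in $\mathcal M$ deletes node $i$. In $\mathcal M'$, Lemma B.7 shows that $x_i$ occurs only in $Q=\prod_{v\in J}f'_v$. This is a conditional density of $x_J$ given $x_{e\setminus J}$ that does not depend on the latent state. By the chain rule, $\bar Q=\int Q\,dx_i$ is a product of conditional densities with families $e'_v\setminus\{i\}$, for $v\in J\setminus\{i\}$.

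The marginal of $\mathcal M'$ is therefore a model on the induced subgraph $\mathcal G'_X-i$. In both marginal models, nodes with latent parents keep their families and mechanisms, and none of these families becomes newly contained in another. The induced subgraphs have the same skeleton and v-structures. The induction hypothesis gives $\sigma$ with

$$p(x_{-i},y,l)=p'(x_{-i},y,\sigma(l)).$$

Finally, $p'(x_i\mid x_{-i},y,l')=Q/\bar Q$ does not depend on $l'$. It thus equals the observed conditional density, which is $f_i$. Multiplying both sides by $f_i$ completes the proof. ∎

### B.3. Proof of Proposition 4.3

The series (2) converges uniformly on a complex neighborhood of the closed cube, and each of its terms integrates to zero in $x_i$. For small $\varepsilon$, the $f_{i,a}$ are thus positive conditional densities and all marginals are analytic. The tables are almost surely positive. This gives Assumption 2.1.

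Let $\mathcal V_i$ be the space of continuous functions on $[0,1]^{e_i}$ with zero integral in $x_i$. The cosine products in (2) span a uniformly dense subspace of $\mathcal V_i$. This follows from the Stone–Weierstrass theorem by subtracting the mean in $x_i$.

*Completeness.* Members of $\mathcal V_i$ take arbitrary values at any finite set of points. By density, so do linear combinations of finitely many of the cosine products. Hence the values of all the $f_{i,a}$ on a fixed grid of $T^{|e_i|}$ distinct points have a joint density. Almost surely they satisfy no nonzero polynomial with rational coefficients. This holds for all $T$ simultaneously, and Lemma B.1 gives algebraic independence.

*Faithfulness.* Let $\Psi$ be a polynomial in finitely many values of marginal densities. It is continuous in the tables and mechanisms for the uniform norm, and it is a polynomial along finite-dimensional affine families. Call a choice of tables and continuous normalized mechanisms a *witness* if $\Psi\ne0$ there. We claim that if a witness exists, then $\Psi\neq0$ almost surely.

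From any parameter value, we can approach the witness by changing the tables and giving suitable real values to finitely many $\xi$'s. So for some finite set of $\xi$'s, $\Psi$ is a nonzero polynomial in those $\xi$'s and the tables. For each finite set, Fubini's theorem shows that the following event is null: this polynomial is nonzero, yet $\Psi=0$. There are countably many finite sets, which proves the claim.

Condition 4.1 follows from countably many inequalities $\Psi\ne0$, so it remains to give witnesses.

For (a), $\Psi$ is the difference of the two sides of a conditional independence equation at one point. Make the $X_i$ binary and take a faithful law, with tables $q_i$. Choose continuous densities $\rho_0,\rho_1$ with disjoint closed supports, and continuous functions $\chi_0,\chi_1\ge0$ with $\chi_0+\chi_1=1$ and $\chi_s=1$ on the support of $\rho_s$. Use the mechanisms

$$\sum_{s\in\{0,1\}^{e_i}}q_i(s_i\mid s_{e_i\setminus\{i\}},a)\,\rho_{s_i}(x_i)\prod_{j\in e_i\setminus\{i\}}\chi_{s_j}(x_j).$$

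At points where the relevant $\rho_s$ are positive, $\Psi$ is a positive multiple of its discrete counterpart.

For (b), let $K=\sum_{s=1}^R\cos(\pi sx_i)\cos(\pi sx_j)/(2R)$. If $X_i\to X_j$, give $X_j$ the mechanism $1+K$. If $X_u$ is a common child with $u\in S$, give it the mechanism $1+K\cos(\pi x_u)$. Make all other mechanisms uniform. For a suitable fixed $x_S$, the function $p(x_i,x_j,x_S)$ has a nonzero minor of order $R+1$. Take this minor as $\Psi$, for each $R$.

For (c), take $\Psi=p(v,v_S,l)\,p(v_S,\tilde l)-p(v,v_S,\tilde l)\,p(v_S,l)$, where $v_S$ is a value of the conditioning variables. Let the latent variables be independent and uniform. Let all observed variables have positive mechanisms that ignore their observed parents, and give $V$ different laws under $l$ and $\tilde l$. ∎

### B.4. Proof of Proposition 4.4

Each law $p(x\mid l)$ is Markov to $\mathcal G_X$. If $i$ and $j$ are non-adjacent in $\mathcal G_X$, some set $S$ d-separates them there, and

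$$p(x_i,x_j,x_S)=\sum_lp(x_i,x_S,l)\,p(x_j\mid x_S,l)$$

has finite rank. By Condition 4.1(b) for $\mathcal M'$, the nodes $i,j$ are non-adjacent in $\mathcal G'_X$ and have no common child in $S$ there. By symmetry, the skeletons agree.

If $i\to u\leftarrow j$ is a v-structure of $\mathcal G'_X$, then $u\notin S$. Since $S$ blocks the path $i-u-j$ in $\mathcal G_X$, the node $u$ is a collider there too. By symmetry, the v-structures agree. ∎

### B.5. Proof of Proposition 4.5

Let $I(l,\tilde l)$ be the set of observed $V$ whose conditional law differs between the components $l$ and $\tilde l$ for every conditioning set of other observed variables. It depends only on the two components, so $I(l,\tilde l)=I'(\sigma(l),\sigma(\tilde l))$.

If $l$ and $\tilde l$ agree on the latent parents of $V$, conditioning on its observed parents shows that $V\notin I(l,\tilde l)$. Otherwise $V\in I(l,\tilde l)$ by Condition 4.1(c). Thus

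$$I(l,\tilde l)=\bigcup_{k:\,l_k\ne\tilde l_k}\mathrm{Ch}(L_k).$$

For any set $S$ of observed variables and any $l$, it follows that

$$\#\{\tilde l:I(l,\tilde l)\subseteq S\}=\prod_{k:\,\mathrm{Ch}(L_k)\subseteq S}r_k.$$

These numbers agree in the two models. By induction on $|S|$, so do the products $\prod_{k:\,\mathrm{Ch}(L_k)=S}r_k$. Such a product equals $r_k\geq2$ if $S=\mathrm{Ch}(L_k)$, and equals $1$ if $S$ is not a child set. This proves the first claim.

If the subset condition holds in one model, it now holds in both. Under it, $I(l,\tilde l)=\mathrm{Ch}(L_j)$ exactly when $l$ and $\tilde l$ differ in coordinate $j$ alone. Two configurations agree in coordinate $k$ exactly when a sequence of such changes with $j\ne k$ joins them. Both $\sigma$ and $\sigma^{-1}$ preserve this relation, so $\sigma(l)_k$ is a bijective function of $l_k$. ∎

### B.6. Proof of Theorem 4.6

Proposition 4.4 supplies the Markov equivalence required by Theorem 3.6, which gives $\sigma$. Proposition 4.5 gives part 1. Under the subset condition, it also shows that the joint laws agree after relabeling states. This common law is Markov and faithful to both graphs, so they have the same d-separations. ∎

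### B.7. Proof of Proposition 5.2

We use the non-uniqueness of bivariate mixtures (Hall & Zhou, 2003), varying it with a third variable.

Let $\mathcal M$ have a latent variable $L\in\{+,-\}$ and the edges $X_1\to X_2$, $X_1\to X_3$, $L\to X_2$ and $L\to X_3$. Draw its parameters as in Proposition 4.3. Write $w_\pm=\mathbb P(L=\pm)$, and write $f,a_\pm,b_\pm$ for the mechanisms of $X_1,X_2,X_3$. Draw one more density $\varphi(x_1)$ independently by (2). By Appendix B.3, $f$ and $\varphi$ are almost surely algebraically independent over $\mathbb R$.

For small $t>0$ put $q_\pm=w_\pm\pm t(\varphi-1)$. Let $\bar a=w_+a_++w_-a_-$ and $\bar b=w_+b_++w_-b_-$. Define $\mathcal M'$, with the additional edge $L\to X_1$, by

$$p'(x_1,\pm)=fq_\pm,\qquad a'_\pm=\bar a+\frac{w_\pm}{q_\pm}(a_\pm-\bar a),\qquad b'_\pm=\bar b+\frac{q_\mp}{w_\mp}(b_\pm-\bar b).$$

These are normalized and analytic, and they are positive for small $t$. Since $a_\pm-\bar a=\pm w_\mp(a_+-a_-)$, and likewise for $b$,

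$$\sum_\pm q_\pm a'_\pm b'_\pm=\bar a\bar b+w_+w_-(a_+-a_-)(b_+-b_-)=\sum_\pm w_\pm a_\pm b_\pm.$$

So the observed laws agree. In both models the views are $\{1,2\}$ and $\{1,3\}$.

It remains to check the conditions for $\mathcal M'$. The pairs $a'_\pm$ and $b'_\pm$ arise from $a_\pm$ and $b_\pm$ by invertible matrices of functions of $x_1$. The functions $fq_\pm$ are algebraically independent because $f$ and $\varphi$ are. This gives Condition 3.3.

Condition 4.1(b) depends only on the observed law and $\mathcal G_X$, which are unchanged. The finitely many conditional dependences of $\mathcal M$ persist for small $t$. The only new d-connected pair is $L,X_1$ given the empty set, and these are dependent because $q_+$ is not constant. This gives Condition 4.1(a), which implies (c) when there is a single binary latent variable. ∎
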